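\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bits}{\{0,1\}}
\title{Maximal input min-entropy for binary deletion channels\\ up to deletion fraction one eighth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We find the largest input min-entropy of the binary $k$-deletion channel with uniform input, for every $k\ge2$ and every received length $n\ge7k$. Its value is $\log_2\binom{n+k}{k}-k\log_2(3/2)$. The main step is the construction of one infinite binary word in which every factor has at most $3^k$ embeddings in any word that is $k$ letters longer. We identify all cases of equality, and show that no binary word of length $n\ge7k$ satisfies a smaller bound when $k\ge2$. Thus the factors of a single word are optimal at all these radii at once. No eventually periodic word has this property. Alternating words, which maximize the Shannon input entropy for two deletions, have asymptotically at most half the maximal min-entropy at each fixed even radius. For $k$ insertions we determine the maximal min-entropy to within $O(k)$.
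\end{abstract}

\section{Introduction}
We ask how hard it can be to guess the transmitted word after exactly $k$ deletions. With a uniform input, the posterior probability of a candidate is proportional to the number of embeddings of the received word in it. The best guess is a candidate with the most embeddings, and the negative logarithm of its probability is the input min-entropy. To maximize this quantity, one needs a received word whose multiplicity is small in every supersequence.

Atashpendar, Roscoe and Ryan~\cite{ARR} introduced the extremal problem for this posterior, and conjectured that alternating words maximize its Shannon entropy. Atashpendar et al.~\cite[Figure 1]{ABC} also computed the min-entropy at received length five and transmitted length eight. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY} enumerate the multiplicities for one and two errors and solve the Shannon problem for one error. Ma and Zhang~\cite{MZ} solve it for two errors: the maximizers are the alternating words, apart from a few short exceptions for insertion. They also compute the multiplicities attached to alternating words at higher radii. The largest of these grows with the length, already at radius two. This raises two questions. How far can the largest multiplicity be lowered, and up to what radius can the optimum be found exactly?

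For deletion we give an exact answer from radius two up to one eighth of the transmitted length. In that range the least possible value of the largest multiplicity is $3^k$. The lower bound is short, and comes mainly from lengthening $k$ runs of length two. The difficulty is to find a word for which no other supersequence does better. A long periodic factor can be extended by one period in many equivalent places, so the word must limit repetitions of every period. We build it from two blocks, choosing each block to keep a weighted count of self-embeddings small. We then bound the multiplicity in an arbitrary supersequence by examining the first block where it departs from the word.

The largest multiplicity of a given pattern over hosts of a given length was studied by Menon and Singh~\cite[Section 4]{MS}, who determine it for patterns with at most three runs. Our theorem minimizes their quantity over all patterns. For $k\le2$ this minimum is accessible from the enumerations in~\cite{SSBY}; we know of no earlier formula for it at any $k\ge3$. Fang~\cite{Fang} studies a relative of the insertion problem, in which one minimizes the multiplicity of the most frequent subsequence of unrestricted length. The idea of extending a word greedily while an exponentially weighted sum stays bounded is taken from Miller's work on forbidden factors~\cite{Miller}. Here the sum runs over subsequence embeddings.

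For insertion the same word has all multiplicities at most $5^k$, while every sufficiently long word has a multiplicity of at least $10^{k/3-1}$. We do not determine the exact insertion optimum, and we make no claim about Shannon maximizers at higher radii. The proofs use no computer search. Their main numerical input is a table of embedding counts in two words, of lengths five and seven.

As in~\cite{MZ}, the letter $n$ denotes the received length, and logarithms are binary.

\section{Largest multiplicities and the main theorems}
Write $e(u,v)$ for the number of embeddings of $u$ as a subsequence of $v$. A \emph{factor} consists of consecutive letters. The prefix of $s$ of length $i$ is $s_{\le i}$, and the rest of $s$ is $s_{>i}$. Runs of lengths one, two and three are called \emph{singles}, \emph{doubles} and \emph{triples}. A \emph{lengthening} of a word is obtained by turning finitely many distinct doubles into triples. Let $A_n=0101\cdots$ have length $n$.

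For $y\in\bits^n$ put
\[
 M_{D,k}(y)=\max_{x\in\bits^{n+k}}e(y,x),\qquad
 M_{I,k}(y)=\max_{x\in\bits^{n-k}}e(x,y),
\]
where $k\le n$ in the second definition. The input, the set of error positions and any inserted bits are uniform. The posterior probability of $x$ is then $e(y,x)/\bigl(2^k\binom{n+k}{k}\bigr)$ for deletion and $e(x,y)/\binom nk$ for insertion~\cite[Lemma 2.1]{MZ}. The input min-entropies are therefore
\begin{equation}\label{eq:H}
 H^\infty_{D,k}(y)=\log\frac{2^k\binom{n+k}{k}}{M_{D,k}(y)},\qquad
 H^\infty_{I,k}(y)=\log\frac{\binom nk}{M_{I,k}(y)}.
\end{equation}

\begin{theorem}\label{thm:word}
There is an infinite binary word $Y$ such that, for every finite factor $y$ of $Y$, every $k\ge0$ and every binary word $x$ of length $|y|+k$,
\begin{equation}\label{eq:main}
 e(y,x)\le3^k.
\end{equation}
Equality holds exactly when $x$ is a lengthening of $y$. The prefix $Y_{\le n}$ can be computed in time polynomial in $n$.
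\end{theorem}

\begin{theorem}\label{thm:D}
For every $k\ge2$ and $n\ge7k$,
\begin{equation}\label{eq:exact}
 \min_{y\in\bits^n}M_{D,k}(y)=3^k,\qquad
 \max_{y\in\bits^n}H^\infty_{D,k}(y)=\log\binom{n+k}{k}-k\log\frac32 .
\end{equation}
Every factor of $Y$ of length $n$ attains these values. For $k>n/2$ the minimum is strictly less than $3^k$.
\end{theorem}
The last assertion shows that the range of radii is best possible up to a constant factor. Radius one must be excluded, since $M_{D,1}(A_n)=2$.

\begin{theorem}\label{thm:I}
Every factor $y$ of $Y$ satisfies $M_{I,k}(y)\le5^k$ for $0\le k\le|y|$. There is an absolute constant $L$ such that $M_{I,k}(y)\ge10^{k/3-1}$ for every binary word $y$ of length at least $Lk$.
\end{theorem}

\section{The deletion lower bound}
\begin{lemma}\label{lem:lower}
If $k\ge2$ and $|y|\ge7k$, then $M_{D,k}(y)\ge3^k$.
\end{lemma}
\begin{proof}
Say that a word \emph{absorbs} $j$ if its value of $M_{D,j}$ is at least $3^j$. This property is invariant under reversal and complementation. Since
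\begin{equation}\label{eq:super}
 e(uu',vv')\ge e(u,v)\,e(u',v'),
\end{equation}
a word absorbs the sum of the amounts absorbed by disjoint factors. We use three examples, in which $c$ is either letter:
\begin{align*}
 e(00,000)&=3,\\
 e(A_7c,A_9c)&=e(A_7,A_9)+e(A_7c,A_9)\ge8+1,\\
 e(A_{13},0A_{15})&=e(A_{13},A_{15})+e\bigl((10)^6,(10)^7\bigr)\ge14+13.
\end{align*}
The counts $8$, $14$ and $13$ come from deleting any two adjacent letters of an alternating word.

Every word of length $14$ absorbs two. Indeed, either both halves contain two equal adjacent letters, or one half is alternating and the second example applies. Now take a word of length $21$. If its first seven letters are not alternating, it absorbs $1+2$. Otherwise its first eight letters absorb two. Its last thirteen letters then either absorb one, or are alternating and absorb three by themselves. So every word of length $21$ absorbs three. Every $k\ge2$ is a sum of twos and threes.
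\end{proof}

\section{Construction of the extremal word}
\subsection{Weighted embedding counts}
Put $E(u,v)=3^{|u|-|v|}e(u,v)$, so that each deleted letter has weight $1/3$. Cutting the host into two parts gives
\begin{equation}\label{eq:cut}
 E(s,vV)=\sum_i E(s_{\le i},v)\,E(s_{>i},V).
\end{equation}
In particular, if $t$ begins with $1$, then
\begin{equation}\label{eq:double}
\begin{aligned}
 E(t,00V)&=\tfrac19E(t,V),\\
 E(0t,00V)&=\tfrac23E(t,V)+\tfrac19E(0t,V),\\
 E(00t,00V)&=E(t,V)+\tfrac23E(0t,V)+\tfrac19E(00t,V).
\end{aligned}
\end{equation}
Comparing coefficients, we obtain
\begin{equation}\label{eq:dom}
 E(0t,00V)\le\tfrac23E(00t,00V),\qquad E(t,00V)\le\tfrac19E(00t,00V).
\end{equation}
These ratios suggest a weight that depends on the first two letters of a word:
\[
 \omega_0(s)=1,\ \tfrac23,\ \tfrac19,\ \tfrac2{27}
 \quad\text{when $s$ begins with }00,\ 01,\ 11,\ 10,\text{ respectively}.
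\]
Let $\omega_1(s)=\omega_0(\overline s)$, where the bar denotes complementation.

\subsection{A greedy choice of blocks}
For $h\ge2$, let $B_h$ be the prefix of $00110011\cdots$ of length $2h+1$. It consists of $h$ doubles and then a single. In particular,
\[
 B_2=00110,\qquad B_3=0011001.
\]
A \emph{block of order $h$} is $B_h$ or its complement. A \emph{chain} is a concatenation of blocks in which each block begins with the complement of the preceding letter. An infinite word is \emph{regular} if all its runs are singles or doubles, with at least two doubles between any two singles. Infinite chains are regular.

Let $p$ be a nonempty finite chain of length $j$, and let $c$ be the complement of its last letter. Define
\begin{equation}\label{eq:Psi}
 u_d=E(p_{\le j-d},p)\quad(0\le d\le j),\qquad
 \Psi(p)=\sum_{d=4}^{j}u_d\,\omega_c(p_{>j-d}).
\end{equation}
The first four coefficients do not depend on $p$:
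\begin{equation}\label{eq:near}
 u_0=1,\qquad u_1=\tfrac13,\qquad u_2=\tfrac29,\qquad u_3=\tfrac3{27}.
\end{equation}
To check this, complement if necessary and write $p=q11001$, where $q$ is empty or ends in $0$. Then $e(q1100,p)=1$ and $e(q110,p)=e(q110,q1100)=2$. Also $e(q11,p)=e(q11,q11)+e(q1,q11)=3$, according as the last letter is deleted or used.

\medskip
\noindent\textbf{Definition of $Y$.} Start with $B_2$. Repeatedly extend the chain by a block of order two or three, whichever gives the smaller value of $\Psi$, taking order two in a tie.
\medskip

The usual recurrence for embedding counts computes each value of $\Psi$ exactly in polynomial time. This gives the last assertion of Theorem~\ref{thm:word}.

\begin{lemma}\label{lem:greedy}
Every prefix $p$ of $Y$ that ends a block satisfies $\Psi(p)\le0.29$. The word $Y$ is not eventually periodic.
\end{lemma}
\begin{proof}
For an infinite word $s$ define
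\[
 T_2(s)=\sum_{i=0}^5E(s_{\le i},B_2)\,\omega_1(s_{>i}),\qquad
 T_3(s)=\sum_{i=0}^7E(s_{\le i},B_3)\,\omega_0(s_{>i}),
\]
and put $T=(5T_2+4T_3)/9$. These quantities depend only on the first nine letters of $s$. The table lists their nonzero summands in order of $i$. With the scaling shown, a summand is $3^ie(s_{\le i},B_h)$ times $27$ times the appropriate weight. The last column is $45$ times the second plus $4$ times the third.
\begin{center}\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllr}
\toprule
$s$ begins&$3^8T_2(s)$&$3^{10}T_3(s)$&$3^{12}T(s)$\\
\midrule
00100110&3+18+486+162+324&27+216+108+5832+5832+1458+2916&110241\\
00110110&3+18+729+972+162+6561&27+216+162+432+4374+1458+2916&418365\\
001100100&3+18+729+972+243+486&27+216+162+432+6561+8748+1458+59049&416907\\
001100110&3+18+729+972+243+486&27+216+162+432+6561+8748+2187+4374&201123\\
\midrule
0100110&2+162+108+216&18+24+1944+3888+972+1944&57120\\
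100110&18+18+36&2+243+648+162+324&8756\\
\bottomrule
\end{tabular}
\end{center}

We claim that every suffix $s$ of an infinite chain satisfies
\begin{equation}\label{eq:contract}
 T(s)\le0.788\,\omega_0(s).
\end{equation}
The first four rows cover all regular words beginning with $00$, and $418365/3^{12}<0.788$. Both blocks begin with $0011$. Cutting off their first double shows that $T_h$ obeys~\eqref{eq:double}, with $E(\cdot,V)$ replaced by the corresponding sum for the rest of the block. Hence, as in~\eqref{eq:dom}, we have $T(s)\le\frac23T(0s)$ if $s$ begins with $01$, and $T(s)\le\frac19T(00s)$ if $s$ begins with $11$. If $s$ begins with $10$, the same comparison at the second double gives $T(s)\le\frac23T(1s)\le\frac2{27}T(001s)$. In each case the last word is regular and begins with $00$. This proves~\eqref{eq:contract}.

Initially $\Psi(B_2)=21/3^8$. Suppose that $\Psi(p)\le0.29$, and complement if necessary so that the candidates are $pB_2$ and $pB_3$. Continue each candidate to an infinite chain in any way. Apply~\eqref{eq:cut} at the end of $p$ to every term of $\Psi(pB_h)$. The embeddings that delete exactly $d$ letters of $p$ contribute at most $u_dT_h(s)$, where $s$ is the suffix that starts with the last $d$ letters of $p$.

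Average over the two candidates with weights $5/9$ and $4/9$. For $d\ge4$ the first nine letters of $s$ are the same for both candidates, since $B_2$ is a prefix of $B_3$. By~\eqref{eq:contract}, these values of $d$ contribute at most $0.788\,\Psi(p)$. For $d=1,2,3$ we use rows six, five and one. For $d=0$ at least four letters of the new block must be deleted, so only the first two summands of $T_2$ and the first four of $T_3$ occur. By rows two and three, their scaled sums are $21$ and $837$. Thus the values $d\le3$ contribute at most
\[
 3^{-12}\Bigl(45\cdot21+4\cdot837+\frac{8756}3+\frac{2\cdot57120}9+\frac{110241}9\Bigr)
 =\frac{32154}{531441}<0.061.
\]
The smaller of the two new values is therefore at most $0.788\cdot0.29+0.061<0.29$.

If $Y$ were eventually periodic, it would have an eventual period $d\ge4$. Deleting any $d$ consecutive letters in the periodic part of $p$ would give $p_{\le j-d}$. Then $u_d$, and hence $\Psi(p)$, would be unbounded.
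\end{proof}

\section{The deletion upper bound}
\subsection{Masks and covers}
We pass to infinite words to avoid cases at the right end. Let $s$ be a suffix of $Y$ and let $X$ be an infinite binary word. A \emph{mask} of $(s,X)$ is a finite set $D$ of positions of $X$ whose deletion leaves $s$. Its weight is $3^{-|D|}$. Let $E(s,X)\in[0,\infty]$ be the total weight of all masks. Formulas~\eqref{eq:cut}--\eqref{eq:dom} remain valid. Two masks of different sizes would make $Y$ eventually periodic. So all masks of a pair have the same size, which we call its \emph{excess}.

\begin{proposition}\label{prop:inf}
For every suffix $s$ of $Y$ and every infinite binary word $X$, we have $E(s,X)\le1$. If $E(Y,X)=1$, then $X$ is a lengthening of $Y$.
\end{proposition}

The proof is by induction on the excess, and excess zero is immediate. Fix $k\ge1$ and assume the proposition for smaller excesses. If $Y=qs$, every mask of $(s,X)$ gives one of $(Y,qX)$. It therefore suffices to treat a pair $(Y,X)$ of excess $k$, which we now fix.

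Let $s$ be a suffix of $Y$ and $V$ an infinite word. Call $(s,V)$ \emph{admissible} if it has excess at most $k$, and \emph{small} if it has excess less than $k$. A pair without masks counts as both. Small pairs satisfy $E\le1$. When~\eqref{eq:cut} is applied to an admissible pair, each remaining pair with a nonzero coefficient is admissible, and it is small if $i<|v|$.

For an admissible pair and a nonempty set $S$ of positions, the masks containing $S$ have total weight
\begin{equation}\label{eq:spread}
 3^{-|S|}E(s,V\setminus S)\le3^{-|S|},
\end{equation}
where $V\setminus S$ is $V$ with those positions deleted. A \emph{cover} is a family of nonempty sets such that every mask contains one of them. Its \emph{cost} is $\sum_S3^{-|S|}$. By~\eqref{eq:spread}, the cost of a cover bounds $E(s,V)$.

\begin{lemma}\label{lem:cover}
If $X$ contains $000$, $00101$ or the complement of either, then $E(Y,X)\le1$. Otherwise, either $E(Y,X)\le7/9$, or $X$ is a chain beginning with $0$.
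\end{lemma}
\begin{proof}
The word $Y$ avoids $000$, $0101$, $010010$ and their complements. We number positions within the factor under discussion.

The three positions of $000$ give a cover of cost one. A mask must delete from $00101$ its fourth letter, its fifth letter, or two of its first three letters, since otherwise $0101$ or $000$ remains. This cover has cost $2/3+3/9=1$.

Suppose that $X$ has none of these factors. If one of its first two letters is $1$, every mask deletes that letter, and $E(Y,X)\le1/3$. So assume that $X$ begins with $00$. It then has no adjacent singles, because the first such pair would follow a double.

If two singles are separated by just one double, then $X$ contains $00100100$ or its complement. A mask that deletes either $1$ must also delete two of the four zeros around it. A mask that keeps both must delete one of the three doubles entirely, since otherwise $01010$ or $010010$ remains. This cover has cost $12/27+3/9=7/9$.

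If $X$ begins with $00100$, a mask either deletes this $1$ and two of these zeros, or uses this $1$ as the third letter of $Y$ and deletes the next two letters. The cost is $6/27+1/9=1/3$.

In the remaining case $X$ is regular and begins with $0011$. It has infinitely many singles, since it shares a suffix with $Y$. Hence it is a chain.
\end{proof}

\subsection{Local estimates}
Call a suffix of $Y$ \emph{whole} if it begins at the start of a run of $Y$. A whole suffix has at most three doubles before its first single. The next two lemmas also hold with the two letters exchanged, and we use both forms.

\begin{lemma}\label{lem:local}
Let $(s,V)$ be admissible, where $V$ begins with $0$.
\begin{enumerate}
\item[(i)] If the pair is small and $V$ begins with two doubles, then $E(s,V)\le\omega_0(s)$.
\item[(ii)] Let $s$ be whole, begin with $0$, and have $m$ doubles before its first single. If $V$ begins with $m+1$ doubles, then $E(s,V)\le20/27$. For $m\le1$ the bound improves to $2/3$.
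\item[(iii)] If $V$ begins with six doubles, then $E(s,V)\le\frac{61}{81}\omega_0(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $s$ begins with $00$, use smallness. If it begins with $01$, the first two positions of $V$ give a cover of cost $2/3$. If it begins with $1$, the first double of $V$ must be deleted. This gives a factor $1/9$, and we argue in the same way at the second double.

(ii) The masks that meet run $m+1$ of $V$ have weight at most $2/3$. Any other mask turns this run into a double of $s$ with the same letter and run index at most $m+1$. That double can only be run $m-1$, so $m\ge2$. The part of the mask before the run has total weight $E(\varnothing,0011)=1/81$ if $m=2$, and $E(00,001100)=6/81$ if $m=3$. The pair after the run is small. Finally, $2/3+6/81=20/27$.

(iii) First suppose that $s$ begins with $0$, and assume only five initial doubles in $V$. If $s$ begins with $00$, use (ii). Otherwise $s=0t$ with $t$ whole. Then~\eqref{eq:double}, (ii) and (i) give
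\[
 E(s,V)=\tfrac23E(t,V_{>2})+\tfrac1{81}E(s,V_{>4})
 \le\tfrac23\cdot\tfrac{20}{27}+\tfrac1{81}\cdot\tfrac23=\tfrac23\cdot\tfrac{61}{81}.
\]
If $s$ begins with $1$, delete the first double of $V$ and apply the case just proved.
\end{proof}

The next estimate applies when the first single of the host faces a double of the pattern.

\begin{lemma}\label{lem:clash}
Let $(s,V)$ be admissible, with $s$ whole, $V$ regular, and both words beginning with the same letter. Suppose that the first single of $V$ is its run $h+1$, and that run $h+1$ of $s$ is a double. Then $E(s,V)\le40/81$. If $s$ has exactly one double before its first single, then $E(s,V)\le32/81$, and this improves to $15/81$ when $h=2$.
\end{lemma}
\begin{proof}
Take the first letter to be $0$. Let $m\le3$ be the number of doubles before the first single of $s$, so that $h\ne m$. Put $F=81E(s,V)$. We use induction on $h$. If $h=0$, then $s$ begins with $00$ and $V$ with $011$. Both of these ones must be deleted, so $F\le9$.

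For $h\ge1$ write $V=00\,1^rW$, where $W$ begins with $0$. Here $r=1$ if $h=1$, and $r=2$ otherwise. The word $W$ begins with a double unless $h=2$. Let $t$ be $s$ without its first run, and put $F'=81E(t,1^rW)$. This pair satisfies the hypotheses with $h-1$ in place of $h$.

If $m\ge1$, then~\eqref{eq:double} gives
\[
 E(s,V)=E(t,1^rW)+3^{-r}\Bigl(\tfrac23E(0t,W)+\tfrac19E(s,W)\Bigr).
\]
Both pairs in the bracket are small, so the bracket is at most $7/9$. For $h\ne2$ it is at most $\frac59E(s,W)$ by~\eqref{eq:dom}. For $h\ge m+3$, Lemma~\ref{lem:local}(ii) gives $E(s,W)\le20/27$. Consequently
\[
 F\le F'+
 \begin{cases}
 15,&h=1,\\ 7,&h=2,\\ 5,&h\ge3,\\ 4,&h\ge m+3.
 \end{cases}
\]
If $m=0$, then $E(s,V)=\frac23E(t,1^rW)+3^{-r-2}E(s,W)$. Thus $F\le\frac23F'+1$ for $h\ge2$. For $h=1$, Lemma~\ref{lem:local}(ii) gives $F\le\frac23F'+2$.

Removing a leading double preserves $h-m$, and removing a leading single leaves at least two leading doubles. The recurrences therefore give the following bounds, in the order listed.
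\begin{center}
\begin{tabular}{ll}
\toprule
case&upper bound for $F$\\
\midrule
$h<m$&$9,\ 24,\ 31$ for $h=0,1,2$\\
$h=m+1$&$8,\ 15,\ 20,\ 25$ for $m=0,1,2,3$\\
$h=m+2$&$17+5m$\\
$h\ge m+3$&$28+4m$\\
\bottomrule
\end{tabular}
\end{center}
At $m=0$ the last three rows use $F'\le9$, $F'\le24$ and the inductive bound $F'\le40$, respectively. All three assertions follow.
\end{proof}

\subsection{The first unequal block}
\begin{lemma}\label{lem:chain}
If $X$ is a chain beginning with $0$, then $E(Y,X)<1$.
\end{lemma}
\begin{proof}
Since the excess is positive, $X\ne Y$. Let $p$ consist of their common initial blocks, put $j=|p|$, and write $X=pV$. The next blocks of $Y$ and $X$ have different orders $g\in\{2,3\}$ and $h\ge2$. We describe the case in which these blocks begin with $0$; the other case follows by exchanging letters. Put $s^{(d)}=Y_{>j-d}$. Then
\begin{equation}\label{eq:split}
 E(Y,X)=\sum_{d=0}^ju_d\,E(s^{(d)},V),
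\end{equation}
and the pairs with $d\ge1$ are small. If $p$ is empty, the terms with $d\ge1$ below are simply absent. Let $R$ be the part of~\eqref{eq:split} with $d\ge4$. Lemmas~\ref{lem:greedy} and~\ref{lem:local} give
\begin{equation}\label{eq:R}
 R\le0.29,\qquad\text{and}\qquad R\le\tfrac{61}{81}\cdot0.29\quad\text{if }h\ge6.
\end{equation}

\emph{Case 1: run $h+1$ of $s^{(0)}$ is a double.}
Lemma~\ref{lem:clash} gives $E(s^{(0)},V)\le40/81$. The word $s^{(3)}$ begins with $00100$, so $E(s^{(3)},V)\le2/3$ by Lemma~\ref{lem:local}(ii). Then $E(s^{(2)},V)\le4/9$ by~\eqref{eq:dom}. Also $E(s^{(1)},V)\le2/27$ by Lemma~\ref{lem:local}(i). With~\eqref{eq:near}, we obtain
\[
 E(Y,X)\le\frac{40+2+8+6}{81}+0.29<0.982.
\]

\emph{Case 2: run $h+1$ of $s^{(0)}$ is a single.}
Since $h\ne g$, we have $h\ge g+3$. Write $V=v\,cc\,W$, where $v$ consists of the first $g$ doubles and $c$ is a letter. The masks that meet the displayed double $cc$ have weight at most $2/3$ by~\eqref{eq:spread}. The masks that delete at least four letters of $p$ have weight $R$.

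Every other mask turns $cc$ into a double of $Y$ whose first position lies between $j-2$ and $j+2g+1$. In these positions $Y$ reads $001B_g$, and the last of them holds a single. So the double is either run $g-1$ of $B_g$ or, when $g=2$, the double at position $j-2$. The second possibility requires three deletions in $p$ and the deletion of all of $v$. Its weight is at most $u_3/81=1/729$.

Consider the first possibility. Sum over $d=0,1,2,3$ deletions in $p$, using~\eqref{eq:near}. The part of the mask before $cc$ has total weight
\begin{align*}
 \frac{e(\varnothing,v)+e(1,v)+2e(01,v)+3e(001,v)}{81}&=\frac{17}{81}
 &&(g=2,\ v=0011),\\
 \frac{e(00,v)+e(100,v)+2e(0100,v)+3e(00100,v)}{81}&=\frac{22}{81}
 &&(g=3,\ v=001100).
\end{align*}
The part after $cc$ is a mask of $(t,W)$, where $t$ begins at run $g$ of $s^{(0)}$. The words $t$ and $W$ have the same first letter, and $t$ has exactly one double before its first single. The first single of $W$ is its run $h-g$. Run $h-g$ of $t$ is run $h-1$ of $s^{(0)}$, which is a double because run $h+1$ is a single. Lemma~\ref{lem:clash} therefore gives $E(t,W)\le32/81$, and $E(t,W)\le15/81$ if $h=g+3$.

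If $h=5$, then $g=2$, and
\[
 E(Y,X)\le\frac23+0.29+\frac1{729}+\frac{17\cdot15}{81^2}<0.997.
\]
If $h\ge6$, the second bound in~\eqref{eq:R} gives
\[
 E(Y,X)\le\frac23+\frac{61}{81}\cdot0.29+\frac1{729}+\frac{22\cdot32}{81^2}<0.994.\qedhere
\]
\end{proof}

\subsection{Equality and the finite statements}
\begin{proof}[Proof of Proposition~\ref{prop:inf}]
Lemmas~\ref{lem:cover} and~\ref{lem:chain} show that $E(Y,X)\le1$. Suppose that equality holds. Then $X$ contains $000$ or $00101$, up to complementation. The corresponding cover has cost one, so each of its sets $S$ gives equality in~\eqref{eq:spread}. By induction, each $X\setminus S$ is a lengthening of $Y$.

If $X=U00101V$, deleting the fourth or the fifth displayed letter gives $U0011V$ or $U0010V$. The run after $U00$ is a single in just one of these words. This is impossible, since all lengthenings of $Y$ have their singles at the same run indices. Hence $X$ has a run of length at least three. Four equal consecutive letters would give a cover by six pairs, of cost $2/3$. So the run is a triple, and shortening it gives a lengthening of $Y$. Thus $X$ is also a lengthening of $Y$. This completes the induction.
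\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:word}]
Write $Y=qys$. Each embedding of $y$ in $x$ gives a mask of $(Y,qxs)$ of size $k$, contained in $x$. Proposition~\ref{prop:inf} gives~\eqref{eq:main}. If equality holds, these are all the masks, and $qxs$ is a lengthening of $Y$ with $k$ triples. Every choice of one letter from each triple is a mask. Hence all the triples lie in $x$, and $x$ is a lengthening of $y$. Conversely, a lengthening at $k$ doubles has at least $3^k$ embeddings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Combine Lemma~\ref{lem:lower}, Theorem~\ref{thm:word} and~\eqref{eq:H}. If $k>n/2$, then $Y_{\le n}$ has fewer than $k$ doubles, so~\eqref{eq:main} is strict for every $x$.
\end{proof}

\section{The insertion bounds}
\begin{proof}[Proof of Theorem~\ref{thm:I}]
Put $N_j(d)=e(Y_{\le j-d},Y_{\le j})$ for $d\le j$, and $N_j(d)=0$ for $d>j$. If $Y_{\le j}$ ends in a double, then $N_j(1)=2$ and $N_j(2)=1$. Otherwise $j=1$, or the prefix ends in $110$ or $0010$ up to complementation. In these cases $N_j(1)=1$, and $N_j(2)$ is $0$, $2$ or $3$, respectively. Theorem~\ref{thm:word} gives $N_j(d)\le3^d$ for all $d$. Hence
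\begin{equation}\label{eq:five}
 \sum_{d\ge1}N_j(d)5^{-d}\le\frac{11}{25}+\sum_{d\ge3}\Bigl(\frac35\Bigr)^d=\frac{49}{50}.
\end{equation}

We prove $e(x,y)\le5^k$ for all factors $y$ of $Y$ by induction on $k=|y|-|x|$. The case $k=0$ is clear. For $k\ge1$ write $Y=qys$. Since $Y$ is not eventually periodic, $qxs\ne Y$. Attach $q$ on the left, and a long prefix of $s$ on the right, of both $x$ and $y$. This does not decrease $e(x,y)$. We may thus assume that $y$ is a prefix of $Y$ and that $x$ first differs from it at a position $j\le|x|$. No embedding uses all of the first $j$ letters of $y$. Cutting there and applying induction and~\eqref{eq:five}, we get
\[
 e(x,y)=\sum_{d=1}^{\min(j,k)}N_j(d)\,e(x_{>j-d},y_{>j})
 \le\sum_{d\ge1}N_j(d)5^{k-d}\le5^k.
\]

For the lower bound, consider the following pairs. Each satisfies $e(u,v)\ge10^{r/3}$, where $r=|v|-|u|$.
\begin{center}
\begin{tabular}{llcr}
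\toprule
$v$&$u$&$r$&$e(u,v)$\\
\midrule
$000$&$00$&1&3\\
$010101$&$0101$&2&5\\
$001011$&$0011$&2&5\\
$0010100$&$00100$&2&6\\
$00100100$&$00100$&3&12\\
$110010011$&$110011$&3&10\\
$(0011)^300$&$(0011)^200$&4&26\\
\bottomrule
\end{tabular}
\end{center}
No two-sided infinite word avoids all the words $v$ and their complements. Indeed, the first row leaves only singles and doubles. The next three exclude adjacent singles, and the next two exclude the remaining singles. The last row excludes a word made of doubles. By compactness, there is an $L\ge3$ such that every word of length $L$ contains one of these factors.

Take $k$ disjoint pieces of length $L$ in $y$. In successive pieces, shorten one such factor as in the table, stopping as soon as the number of deleted letters is at least $k-3$. That number is at most $k$. Make any remaining deletions in an unused piece. By~\eqref{eq:super}, the resulting subsequence has multiplicity at least $10^{(k-3)/3}$.
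\end{proof}

\section{Alternating words and open comparisons}
\begin{corollary}
For fixed $k\ge2$ and either channel, as $n\to\infty$,
\[
 \max_{y\in\bits^n}H^\infty(y)=k\log n+O_k(1),\qquad
 H^\infty(A_n)\le\lceil k/2\rceil\log n+O_k(1).
\]
For two deletions, $A_n$ is not a min-entropy maximizer at any length $n\ge9$. If an infinite word is eventually periodic with period $d$, then for each $k\ge\max(d,2)$ only finitely many of its prefixes maximize $H^\infty_{D,k}$.
\end{corollary}
\begin{proof}
The first formula follows from~\eqref{eq:H} and Theorems~\ref{thm:word} and~\ref{thm:I}. The proof of~\cite[Theorem 5.1]{MZ} shows that $e(A_m,A_{m+k})=\binom{m+t}{t}$ with $t=\lfloor k/2\rfloor$. This gives the second formula, and also $M_{D,2}(A_n)\ge n+1>9$ for $n\ge9$. For an eventually periodic word, the prefix of length $n$ has at least $n-O(1)$ embeddings in the prefix of length $n+k$ whenever $k\ge d$. This eventually exceeds $3^k$.
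\end{proof}

In particular, the two-error theorem of~\cite{MZ} cannot be strengthened to say that the posterior of $A_n$ is majorized by every other posterior. For long words, its largest probability exceeds the least possible one by a factor of order $n$.

Two constants remain undetermined. The first is the largest ratio $k/n$ up to which~\eqref{eq:exact} holds for long words. It lies between $1/7$ and $1/2$. The second is the optimal exponential base for insertion, which lies between $10^{1/3}$ and $5$. Since $10^{1/3}>2$, shortening $k$ doubles does not give the insertion optimum for large $k$, although lengthening $k$ doubles gives the deletion optimum.

\begingroup
\small\raggedright
\endgroup
\end{document}
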